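\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\ff{\mathfrak{f}}
\newcommand\hy{\hat y}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}

\title{Limits of Statistical Linearization\\ for Motion Planning with Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A motion plan computed by statistical linearization is reliable only if the predicted mean and covariance are close to the true ones. Leparoux, Bonalli, H\'eriss\'e and Jean proved that Lipschitz, bracket-generating, control-linear systems with constant dispersion can go from a deterministic state to any target with arbitrarily small linearization error. They proposed to extend this beyond control-linear systems. We show that an arbitrarily small drift can destroy the property, even though the controls are unbounded, and we determine when this happens in two classes of systems. For the bracket-generating systems $\dot y=u_1$, $\dot z=u_1Az+Bu'$, the final error can be made arbitrarily small, for all drifts in $C_b^\infty$, constant dispersions and Gaussian initial states, if and only if $A$ is similar to $N\oplus H$ with $N^2=0$ and $H$ or $-H$ Hurwitz. Otherwise, for a suitable drift and a suitable noise of small intensity $\sigma$, every plan has an error of order at least $\sigma^4$, and this order is sharp. When $\tr A=0$, and also for systems generated by rigid motions, we obtain a criterion for the error over the whole time interval: every vector field commuting with the control fields must be affine. In particular, chained systems have the property in dimension three and lose it from dimension four on.
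\end{abstract}

\section{Introduction}

An open-loop plan for a noisy system is usually judged by the mean and the covariance of the state it produces. For nonlinear dynamics these moments obey no closed equation. Statistical linearization replaces them with the nominal trajectory and the solution of a Lyapunov equation, which makes robust planning a deterministic problem \cite{BJ20,LBHJ}. The resulting error depends on the control, so the planner may look for a control which keeps it small. Leparoux, Bonalli, H\'eriss\'e and Jean \cite[Proposition~4]{LBHJ} proved that any accuracy can be reached in this way for control-linear systems with Lipschitz bracket-generating vector fields, constant dispersion, unbounded controls and a small enough initial covariance. Their control completes the transfer before the noise has accumulated, and then vanishes. They list the extension beyond control-linear systems as a direction for future work. With a drift, the error keeps growing after the control is switched off. One may still expect the extension to hold, since a drift does not affect the controllability of a deterministic system with unbounded bracket-generating controls.

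Three lines of work are related to this question. The first concerns the accuracy of linearized planning. Upper bounds on the error are proved in \cite{LBHJ} and are invoked in \cite{BJ26} for partially observed systems. Upper bounds for multiple linearizations are given in \cite{MRGT}, relative entropy constraints are proposed in \cite{WM}, and \cite{QO} shows numerically that particular plans can be inaccurate. We know of no earlier lower bound valid for all plans in the setting above. The second line studies accessibility and controllability of the linearized moment equations, including control-affine ones \cite{BLHJ}, but does not compare them with the true moments. The third is averaging. Dither is a classical way of smoothing a nonlinearity \cite{ZS,IJJV}. In quantum control it is well known that fast motion in a group projects a perturbation onto the commutant of that group \cite{VKL,Z}. We borrow both ideas. The added difficulty here is that the group is not compact, and a wide dither amplifies the errors that it is meant to remove.

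We consider control vector fields which are affine in the state. Without drift, statistical linearization is then exact, so the drift is the only source of error. For the systems $\dot y=u_1$, $\dot z=u_1Az+Bu'$ we find three obstructions: a nonzero imaginary eigenvalue of $A$, eigenvalues on both sides of the imaginary axis, and a nilpotent Jordan block of size at least three. In each case we construct a smooth bounded drift, which may be scaled down at will, and a constant dispersion for which the final error is bounded below over \emph{all} controls reaching the target. For small noise, no choice of control gains more than a constant factor over a fixed bounded one. We then prove that these are the only obstructions to accuracy at the final time (Theorem~\ref{th:semi}). When $\tr A=0$, and for systems generated by rigid motions (Theorem~\ref{th:rigid}), we also characterize accuracy over the whole time interval.

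Both sides of the criterion contain standard models of wheeled vehicles. Every drift in $C_b^\infty$ can be neutralized for the Brockett integrator and for the three-dimensional chained system. This fails for the chained form of a car, and for a unicycle written in its own frame.

Section~\ref{se:model} states the problem. Section~\ref{se:main} gives the lower bounds, then the construction of accurate controls, and then the two characterizations. Section~\ref{se:appl} treats the vehicle models.

\section{Modelling accuracy via the true linearization error}\label{se:model}

We study the stochastic control system
\begin{equation}\label{eq:sde}
dx_t=f(x_t,u(t))\,dt+g\,dW_t,\qquad f(x,u)=f_0(x)+\sum_{i=1}^k u_if_i(x),
\end{equation}
where $x\in\R^n$ and $u\in L^2([0,t_f],\R^k)$ is deterministic. Norms are Euclidean norms and operator norms. We write $C_b^\infty$ for the smooth maps which are bounded together with all their derivatives. The next assumption is in force everywhere except in Section~\ref{se:other}.

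\begin{assu}\label{as:main}
The data of \eqref{eq:sde} satisfy these conditions:
\begin{enumerate}
\item the fields $f_i(x)=A_ix+b_i$, $1\le i\le k$, are affine, and the Lie algebra $\mathfrak g$ that they generate spans $\R^n$ at every point;
\item the drift $f_0$ belongs to $C_b^\infty$ and the dispersion matrix $g$ is constant;
\item $x_0$ is Gaussian and independent of $W$, with mean $m^0$ and covariance $P^0\ge0$.
\end{enumerate}
\end{assu}

Let $(\bm m,\bm P)$ be the mean and covariance of $x_t$. The statistical linearization is
\begin{equation}\label{eq:lin}
\dot m=f(m,u),\qquad \dot P=D_xf(m,u)P+PD_xf(m,u)^\top+gg^\top,
\end{equation}
started at $(m^0,P^0)$. We call $\Delta m=\bm m-m$ and $\Delta P=\bm P-P$ the \emph{errors} of \eqref{eq:sde}, and use the same word for any equation with deterministic dispersion. Following \cite{LBHJ}, we measure them by
\[
e_u(t)=\|\Delta m(t)\|^2+\|\Delta P(t)\|.
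\]
Given a target $m^f$, a control is \emph{admissible} if $m(t_f)=m^f$.

\begin{prob}[Most accurate plan]\label{pb:acc}
Evaluate, over admissible controls,
\[
\Gamma_f=\inf_u e_u(t_f)\qquad\text{and}\qquad \Gamma=\inf_u\sup_{t\in[0,t_f]}e_u(t).
\]
\end{prob}

Clearly $\Gamma_f\le\Gamma$. We say that the family $\ff=(f_1,\dots,f_k)$ \emph{absorbs drifts uniformly} if $\Gamma=0$ for all data $(f_0,g,t_f,m^0,P^0,m^f)$. It \emph{absorbs drifts at the final time} if $\Gamma_f=0$ for all data.

\begin{rem}
In \cite{LBHJ} the constraint is placed on an upper bound for the error, namely $\alpha(\int\varphi)\int\varphi\|P\|\le\varepsilon$. Here $\alpha$ is positive and increasing, and $\varphi=\varphi(\|u\|)$ bounds $\|D_xf(\cdot,u)\|$. If $f_0$ is not constant and $g\ne0$, this constraint is infeasible for small $\varepsilon$. Indeed, comparing $u$ with $-u$ gives $\varphi\ge\ell:=\sup\|Df_0\|>0$. The trace $p=\tr P$ satisfies $\dot p\ge\tr(gg^\top)-2\varphi p$, and two integrations give
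\[
(\ell^{-1}+2t_f)\int_0^{t_f}\varphi p\,dt\ge\tfrac12\tr(gg^\top)\,t_f^2 .
\]
An extension to systems with drift therefore cannot rely on that bound, and we work with the true error.
\end{rem}

Our characterizations concern two classes. A family is \emph{rigid} if all the $A_i$ are skew-symmetric. It is \emph{semidirect} if $x=(y,z)\in\R\times\R^d$ and the system without drift or noise is
\begin{equation}\label{eq:semi}
\dot y=u_1,\qquad \dot z=u_1Az+Bu',\qquad u'=(u_2,\dots,u_k).
\end{equation}
For \eqref{eq:semi}, bracket generation is the Kalman condition on $(A,B)$, and $\mathfrak g$ is then spanned by $f_1$ and the constant fields in the $z$ directions. A \emph{symmetry} of $\ff$ is a smooth vector field on $\R^n$ which commutes with $f_1,\dots,f_k$.

We use the classical variation of constants \cite{AS}. Let $G$ be the connected Lie group of affine maps generated by the flows of $f_1,\dots,f_k$, with its Lie group topology. A control defines the flow $\gamma_t\in G$ of $\sum u_i(t)f_i$, with $\gamma_0=\mathrm{id}$. By the Chow--Rashevskii theorem, $G$ acts transitively on $\R^n$. By the same theorem, two points of a connected open subset of $G$ can be joined inside that subset with a piecewise constant control, in arbitrarily short time. Let $L_\gamma$ be the linear part of $\gamma$, and set $\gamma^*f_0=L_\gamma^{-1}f_0\circ\gamma$. The process $\xi_t=\gamma_t^{-1}(x_t)$ solves
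\begin{equation}\label{eq:frame}
d\xi_t=\gamma_t^*f_0(\xi_t)\,dt+L_{\gamma_t}^{-1}g\,dW_t,\qquad\xi_0=x_0 .
\end{equation}
True and linearized moments transform in the same way under a deterministic affine change of variables. The errors $\Delta m^\xi,\Delta P^\xi$ of \eqref{eq:frame} thus satisfy
\begin{equation}\label{eq:back}
\Delta m=L_{\gamma_t}\Delta m^\xi,\qquad \Delta P=L_{\gamma_t}\Delta P^\xi L_{\gamma_t}^\top .
\end{equation}

\section{Controllability under accuracy constraints in the presence of drift}\label{se:main}

We first build drifts which no control can neutralize, and then show how to neutralize every drift in the remaining cases. The positive constants $c$ and $C$ may change from line to line.

\subsection{Lower bounds for statistical linearization}

In this subsection $P^0=0$. Consider a semidirect family, a scalar Wiener process $W$, and
\begin{equation}\label{eq:data}
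f_0(y,z)=(0,\delta F(y)),\qquad g=\sigma\,(1,v),
\end{equation}
where $\delta,\sigma>0$, $F\in C_b^\infty(\R,\R^d)$ and $v\in\R^d$. Let $\hy(t)$ and $y^f$ be the first components of $m(t)$ and $m^f$. Then $y_t=\hy(t)+\sigma W_t$. For a row vector $\lambda$, set $\lambda(y)=\lambda e^{-yA}$. Since $\frac{d}{dt}\lambda(\hy)=-u_1\lambda(\hy)A$, for an admissible control the variable $X=\lambda(y^f)z_{t_f}$ equals
\begin{equation}\label{eq:X}
X=c_u+\sigma\int_0^{t_f}\lambda(\hy(s))v\,dW_s+\delta\int_0^{t_f}\lambda(\hy(s))F(\hy(s)+\sigma W_s)\,ds,
\end{equation}
where $c_u$ is deterministic. Let $X^{\rm lin}$ be obtained by replacing $F(\hy+\sigma W)$ with $F(\hy)+\sigma F'(\hy)W$ in \eqref{eq:X}. Its mean and variance are those which \eqref{eq:lin} predicts for $X$. Hence
\begin{equation}\label{eq:eX}
\|\lambda(y^f)\|^2\,e_u(t_f)\ge|\E X-\E X^{\rm lin}|^2+|\Var X-\Var X^{\rm lin}|.
\end{equation}
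The first two obstructions act on the mean.

\begin{prop}\label{pr:mean}
Suppose that $A$ has a nonzero imaginary eigenvalue, or eigenvalues with real parts of both strict signs. Then there exist $F\in C_b^\infty$, $\lambda\neq0$ and $h_0>0$, depending only on $A$, with the following property. For all $v$, $\delta>0$ and $\sigma^2t_f\le h_0$, every admissible control satisfies
\[
\E X-\E X^{\rm lin}\ge\tfrac1{16}\,\delta\sigma^2t_f^2 .
\]
\end{prop}

\begin{proof}
We construct $F$ and $\lambda$ so that, for all $y,r\in\R$,
\begin{equation}\label{eq:convex}
\lambda(y)F''(y)\ge\tfrac12,\qquad |\lambda(y)F^{(4)}(y+r)|\le Ce^{C|r|}.
\end{equation}

Suppose first that $\lambda_*A=\nu\lambda_*$, with $\lambda_*\ne0$ and $\nu\ne0$ imaginary. The real and imaginary parts of $\lambda_*$ are independent. So there is a real $F\in C_b^\infty$ with $\lambda_*F(y)=\nu^{-2}e^{\nu y}$. For $\lambda=\operatorname{Re}\lambda_*$ we get $\lambda(y)F''(y+r)=\operatorname{Re}e^{\nu r}$, which gives \eqref{eq:convex}.

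Suppose now that $\lambda_\pm A=\nu_\pm\lambda_\pm$ with $\operatorname{Re}\nu_-<0<\operatorname{Re}\nu_+$. We take each eigenvector real when its eigenvalue is real. Choose smooth $\chi_\pm\ge0$ with $\chi_++\chi_-=1$, such that $\chi_+$ vanishes on $[1,\infty)$ and $\chi_-$ vanishes on $(-\infty,-1]$. For $\ell\ge1$ the functions
\[
\phi_\pm(y)=\nu_\pm^{-2}e^{\nu_\pm y}\chi_\pm(y/\ell)
\]
belong to $C_b^\infty$. The nonzero real and imaginary parts of $\lambda_+$ and $\lambda_-$ are independent, so there is a real $F\in C_b^\infty$ with $\lambda_\pm F=\phi_\pm$. For $\lambda=\operatorname{Re}(\lambda_++\lambda_-)$ we have
\[
\lambda(y)F^{(j)}(y+r)=\operatorname{Re}\sum_\pm e^{-\nu_\pm y}\phi_\pm^{(j)}(y+r).
\]
For $j=2$ and $r=0$ this is $1+O(1/\ell)$, uniformly in $y$. For $j=4$ its modulus is at most $Ce^{C|r|}$. Thus \eqref{eq:convex} holds for large $\ell$.

In both cases, Taylor's formula and the symmetry of $W_h$ give
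\[
\lambda(y)\big(\E F(y+W_h)-F(y)\big)\ge\tfrac h4-Ch^2\ge\tfrac h8
\]
for all $y$ and all $h\le h_0$, if $h_0$ is small. We take $y=\hy(s)$ and $h=\sigma^2s$, and integrate in \eqref{eq:X}.
\end{proof}

The third obstruction acts on the covariance. Here the planner can move to distant values of $y$, where the drift is almost constant. We show that the noise collected there is amplified enough to cancel the benefit.

\begin{prop}\label{pr:shear}
Suppose that $A$ has a nilpotent Jordan block of size at least three. Then there exist $F\in C_b^\infty$, $v$, $\lambda\ne0$ and $c,h_0>0$, depending only on $A$, with the following property. For all $\delta>0$ and $\sigma^2t_f\le h_0$, every admissible control satisfies
\[
\Var X-\Var X^{\rm lin}\ge c\,\delta\sigma^4t_f^3 .
\]
\end{prop}

\begin{rem}
Every plan thus underestimates the variance in one fixed direction. In both propositions one may add an independent noise to the equation of $z$, because it adds the same independent Gaussian term to $X$ and $X^{\rm lin}$. So $g$ can be taken invertible.
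\end{rem}

\begin{proof}
\emph{Construction of the drift.} Choose $\lambda$ with $\lambda A^3=0$ and $\lambda A^2\ne0$. The rows $\lambda,\lambda A,\lambda A^2$ are independent, so there are $v,w\in\R^d$ with
\[
(\lambda v,\lambda Av,\lambda A^2v)=(1,0,2),\qquad(\lambda w,\lambda Aw,\lambda A^2w)=(0,0,\tfrac13).
\]
Then $\lambda(y)v=q(y):=1+y^2$. The function $\phi(y)=\int_0^yq^{-2/3}$ belongs to $C_b^\infty$, and
\[
\rho_0:=q\phi'''=\tfrac49(7y^2-3)\,q^{-5/3}
\]
is positive for $|y|\ge1$. Moreover
\[
\int_\R\rho_0=\big[q\phi''-q'\phi'+2\phi\big]_{-\infty}^{+\infty}=2\int_\R q^{-2/3}>0 .
\]
Choose $\psi\in C_c^\infty(\R,[0,1])$, equal to $1$ on $[-1,1]$, with $\int\psi\rho_0>0$. Set
\[
\rho=(1-\psi)\rho_0+\frac{\int\psi\rho_0}{\int\psi}\,\psi .
\]
This function is positive and equals $\rho_0$ outside a compact set, so $\rho\ge c\,q^{-2/3}$. Since $\rho-\rho_0$ has zero integral, it equals $\chi'$ for some $\chi\in C_c^\infty$. Define
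\[
F(y)=\phi(y)v+\chi(y)e^{yA}w .
\]
By Leibniz's rule,
$\lambda(y)F^{(j)}(y)=q\phi^{(j)}+\sum_i\binom ji\chi^{(j-i)}\lambda A^iw$. Therefore
\begin{equation}\label{eq:signs}
\lambda(y)F'(y)=q(y)^{1/3}>0,\qquad\lambda(y)F'''(y)=\rho(y)\ge c\,q(y)^{-2/3}.
\end{equation}
We also have $\|\lambda(y)\|\le Cq(y)$, $\|F^{(5)}\|\le Cq^{-8/3}$ and $q(y)\le2q(y+r)q(r)$. Hence
\[
|\lambda(y)F^{(5)}(y+r)|\le Cq(y)^{-5/3}q(r)^{8/3}.
\]
Taylor's formula now gives, for all $y$ and all $h\le h_0$ with $h_0$ small,
\begin{equation}\label{eq:third}
\lambda(y)\big(\E F'(y+W_h)-F'(y)\big)\ge\tfrac h2\rho(y)-Ch^2q(y)^{-5/3}\ge c\,h\,q(y)^{-2/3}.
\end{equation}

\emph{Comparison of the variances.} Fix an admissible control and set
\begin{align*}
K_0(r)&=q(\hy(r))+\delta\int_r^{t_f}\lambda(\hy(s))F'(\hy(s))\,ds,\\
K(r)&=q(\hy(r))+\delta\int_r^{t_f}\lambda(\hy(s))\,\E F'(\hy(s)+\sigma W_s)\,ds .
\end{align*}
Then $\Var X^{\rm lin}=\sigma^2\int K_0^2$. Gaussian integration by parts in \eqref{eq:X} gives $\Cov(X,\int K\,dW)=\sigma\int K^2$. By the Cauchy--Schwarz inequality, $\Var X\ge\sigma^2\int K^2$. From \eqref{eq:signs} and \eqref{eq:third},
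\[
K_0(r)\ge q(\hy(r)),\qquad K(r)-K_0(r)\ge c\,\delta\sigma^2\int_r^{t_f}s\,q(\hy(s))^{-2/3}ds .
\]
Let $Q(s)=\int_0^sq(\hy(r))\,dr$. Using $K^2-K_0^2\ge2K_0(K-K_0)$ and Fubini's theorem, we get
\begin{equation}\label{eq:Q}
\Var X-\Var X^{\rm lin}\ge2c\,\delta\sigma^4\int_0^{t_f}s\,Q\dot Q^{-2/3}ds\ge c\,\delta\sigma^4t_f\,I,
\end{equation}
where $I=\int_\tau^{2\tau}Q\dot Q^{-2/3}ds$ and $\tau=t_f/2$.

\emph{A bound independent of the control.} Since $Q(\tau)\ge\tau$, we have $\int_\tau^{2\tau}\dot QQ^{-3/2}\le2\tau^{-1/2}$. H\"older's inequality gives
\[
\tau=\int_\tau^{2\tau}\big(Q\dot Q^{-2/3}\big)^{3/5}\big(\dot QQ^{-3/2}\big)^{2/5}ds\le I^{3/5}\big(2\tau^{-1/2}\big)^{2/5}.
\]
Thus $I\ge2^{-2/3}\tau^2$, and \eqref{eq:Q} proves the claim.
\end{proof}

For rigid families, the drift is a symmetry.

\begin{prop}\label{pr:sym}
Let $\ff$ be rigid and let $V$ be a nonconstant symmetry. Then $V\in C_b^\infty$. Fix $t_f$ and take $f_0=\delta V$, $g=\sigma I$. There is $c>0$ such that, for all small $\delta,\sigma>0$, every control satisfies $\|\Delta m(t_f)\|\ge c\,\delta\sigma^2$.
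\end{prop}

\begin{proof}
We have $\gamma^*V=V$ for all $\gamma\in G$. Since $G$ is a transitive group of isometries, $V\in C_b^\infty$. The Laplacian $\nabla^2V$ is also $G$-invariant, so its norm is constant. This norm is nonzero, because a bounded harmonic field is constant.

Equation \eqref{eq:frame} reads $d\xi=\delta V(\xi)dt+\sigma\,d\widetilde W$, where $\widetilde W=\int L_{\gamma_t}^{-1}dW$ is a Wiener process. Let $m^\xi$ be its linearized mean and let $\eta=\xi-m^\xi$. For $\delta,\sigma\le1$, Gr\"onwall's inequality gives $\eta=\sigma\widetilde W+O(\delta\sigma)$ in every $L^p$, $p<\infty$. By Taylor's formula,
\[
\tfrac d{dt}\E\eta=\delta\Big(DV(m^\xi)\E\eta+\tfrac12\sigma^2t\,\nabla^2V(m^\xi)+O(\delta\sigma^2+\sigma^3)\Big).
\]
It follows that $\E\eta=O(\delta\sigma^2)$. Since $m^\xi=m^0+O(\delta)$, we obtain
\[
\E\eta_{t_f}=\delta\sigma^2\big(\tfrac14t_f^2\,\nabla^2V(m^0)+O(\delta+\sigma)\big).
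\]
None of these estimates depends on the control. We conclude by \eqref{eq:back}, since $L_{\gamma_t}$ is orthogonal.
\end{proof}

\subsection{Construction of accurate controls}

We need two lemmas of a standard type. The first says that, for Gaussian data, the second derivative of the drift affects the covariance only at second order.

\begin{lem}\label{le:pert}
Consider $d\xi=\Phi(t,\xi)dt+\Sigma(t)dW$ on $[0,t_f]$, where $\Phi$ is smooth and Lipschitz in $\xi$, $\Sigma$ is deterministic, and $\xi_0$ is Gaussian and independent of $W$. Let $m$ be the linearized mean. Suppose that $\|\Sigma\|$, $\|\Cov\xi_0\|$, $\|D\Phi(t,m)\|$, $\kappa_2$ and $\kappa_3$ are at most $M$, and that for all $t$ and $x$,
\begin{gather*}
\|\Phi(t,m+x)-\Phi(t,m)\|\le M(1+\|x\|),\\
\|D^2\Phi(t,m)\|\le\kappa_2,\qquad\|D^3\Phi(t,m+x)\|\le\kappa_3(1+\|x\|)^3 .
\end{gather*}
Then, with $C=C(M,t_f,n)$, the errors satisfy on $[0,t_f]$
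\[
\|\Delta m\|\le C(\kappa_2+\kappa_3),\qquad\|\Delta P\|\le C(\kappa_2^2+\kappa_3).
\]
\end{lem}

\begin{proof}
Let $\eta=\xi-m$. Let $\zeta$ solve $d\zeta=D\Phi(t,m)\zeta\,dt+\Sigma\,dW$ with $\zeta_0=\eta_0$. It is a centered Gaussian process whose covariance is the linearized one. The moments of $\eta$ and $\zeta$ of each order are bounded in terms of $M,t_f,n$. The difference $r=\eta-\zeta$ satisfies $r_0=0$ and
\[
\dot r=D\Phi(t,m)r+\tfrac12D^2\Phi(t,m)(\eta,\eta)+O\big(\kappa_3(1+\|\eta\|)^6\big).
\]
Hence $r=O(\kappa_2+\kappa_3)$ in $L^4$, which bounds $\Delta m=\E r$.

Let $r_2$ solve $\dot r_2=D\Phi(t,m)r_2+\frac12D^2\Phi(t,m)(\zeta,\zeta)$ with $r_2(0)=0$. The bound on $r$ gives $r-r_2=O(\kappa_2^2+\kappa_3)$ in $L^2$. Now $r_2$ is an even functional of $\zeta$, so $\Cov(\zeta,r_2)=0$. The second estimate follows from
$\Delta P=\Cov(\zeta,r)+\Cov(r,\zeta)+\Cov(r,r)$.
\end{proof}

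Given a compactly supported probability measure $\mu$ on $G$, define the \emph{averaged system}
\begin{equation}\label{eq:avg}
d\bar\xi=\bar f(\bar\xi)\,dt+\bar S^{1/2}d\bar W,\qquad\bar\xi_0=x_0,
\end{equation}
where $\bar W$ is an $n$-dimensional Wiener process and
\[
\bar f=\int\gamma^*f_0\,d\mu(\gamma),\qquad\bar S=\int L_\gamma^{-1}gg^\top L_\gamma^{-\top}d\mu(\gamma).
\]
Let $\bar m$ be its linearized mean. The second lemma approximates this system while meeting the target exactly.

\begin{lem}\label{le:avg}
Let $\Omega\subset G$ be connected, open and relatively compact. Suppose that it contains the identity, the support of $\mu$, and an element $\gamma^f$ with $\gamma^f(\bar m(t_f))=m^f$. Let $\Omega^f$ be a neighbourhood of $\gamma^f$ and let $\varepsilon>0$. Then there is a piecewise constant admissible control such that $\gamma_t\in\Omega$ for all $t$, $\gamma_{t_f}\in\Omega^f$, and the errors of \eqref{eq:frame} and \eqref{eq:avg} differ by at most $\varepsilon$ on $[0,t_f]$.
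\end{lem}

\begin{proof}
We start with the final maneuver. For indices $i_1,\dots,i_n$ and $s\in\R^n$, write $E_s=e^{s_nf_{i_n}}\circ\dots\circ e^{s_1f_{i_1}}$. By bracket generation, there are indices and arbitrarily small $s^*$ such that $s\mapsto E_s(m^f)$ has an invertible differential at $s^*$ \cite[Section~3.2]{ABB}. Then $s\mapsto E_{s^*}^{-1}E_s(m^f)$ is a local diffeomorphism which sends $s^*$ to $m^f$. We obtain a closed ball $\mathcal B\subset\R^n$ centered at $0$ and piecewise constant controls $v_\theta$, continuous in $\theta\in\mathcal B$. The control $v_\theta$ steers $\gamma^f$, inside $\Omega\cap\Omega^f$, to an element $\gamma^\theta$ with
\[
\gamma^\theta(\bar m(t_f))=m^f+\theta .
\]

Take finitely supported probability measures $\mu_j$ on $\Omega$ which converge weakly to $\mu$. Divide $[0,t_f]$ into $j$ equal intervals. On each interval, let $\gamma_t$ visit the atoms of $\mu_j$, and rest at each of them for a time proportional to its mass. At the end of the last interval, move to $\gamma^f$ and apply a time-compressed copy of $v_\theta$. We make all motions inside $\Omega$, and fast enough to use at most a fraction $1/j$ of each interval. Call this control $u^{j,\theta}$. For any sequence $\theta_j$, the corresponding curves satisfy
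\begin{equation}\label{eq:occ}
\int_0^t\psi(s,\gamma_s^j)\,ds\longrightarrow\int_0^t\!\!\int\psi(s,\gamma)\,d\mu(\gamma)\,ds
\end{equation}
uniformly in $t$, for every continuous $\psi$ on $[0,t_f]\times\overline\Omega$.

The Gaussian martingales $M^j=\int L_{\gamma_s^j}^{-1}g\,dW_s$ are tight, since their integrands are bounded. Their covariances converge by \eqref{eq:occ}, so they converge in law to $\bar M=\bar S^{1/2}\bar W$. By Skorokhod's theorem we may assume almost sure uniform convergence, with a common independent $x_0$. The fields $\gamma^*f_0$, $\gamma\in\overline\Omega$, have a common Lipschitz constant. Therefore
\[
\sup_t\|\xi^j_t-\bar\xi_t\|\le C\sup_t\Big\|M^j_t-\bar M_t+\int_0^t\big((\gamma_s^j)^*f_0-\bar f\big)(\bar\xi_s)\,ds\Big\| .
\]
The right-hand side tends to zero almost surely by \eqref{eq:occ}. The fourth moments of $\sup_t\|\xi_t^j\|$ are bounded, so the true means and covariances converge uniformly. The same Gr\"onwall argument applies to the linearized moments, which are uniformly bounded solutions of ordinary differential equations.

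The sequence $\theta_j$ was arbitrary, so the convergence is uniform in $\theta$. In particular, the endpoint $m^{j,\theta}(t_f)$ of \eqref{eq:lin} tends to $m^f+\theta$ uniformly on $\mathcal B$. For large $j$, the continuous map $\theta\mapsto\theta+m^f-m^{j,\theta}(t_f)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, for which $u^{j,\theta}$ is admissible.
\end{proof}

It remains to choose $\mu$.

\begin{prop}\label{pr:dither}
\begin{enumerate}
\item Suppose that $A_iA_j=0$ for all $i,j$, and that $\mathfrak g$ contains the constant fields with values in $\sum_i\im A_i$. Then $\ff$ absorbs drifts uniformly.
\item Suppose that $\ff$ is semidirect and that $A$ is similar to $N\oplus H$, where $N^2=0$ and $H$ or $-H$ is Hurwitz. Then $\ff$ absorbs drifts at the final time.
\end{enumerate}
\end{prop}

\begin{rem}
A dither of width $R$ reduces the covariance error to $O(R^{-3})$ in suitable coordinates. Returning to the original coordinates multiplies it by $R^2$. The cancellation in Lemma~\ref{le:pert} is needed here, since a bound $O(R^{-2})$ would give nothing.
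\end{rem}

\begin{proof}
\emph{A common structure.} In both cases we find a splitting $\R^n=Y\oplus Z$ and a smooth family in $G$,
\[
\gamma_{a,w}(x)=L_ax+a+w,\qquad(a,w)\in Y\times Z,
\]
with $L_0=I$ and $\im(L_a-I)\subset Z$. We also find a projection $\Pi$ with range in $Z$ and a nonempty bounded open set $O\subset Y$ such that $D_R=I+(R-1)\Pi$ satisfies
\begin{equation}\label{eq:symbol}
\|\partial_a^j(D_R^{-1}L_a^{-1})\|\le CR^{-j}\qquad(R\ge1,\ a\in RO,\ 0\le j\le3).
\end{equation}

In case 1, let $Z=\sum_i\im A_i$, let $Y$ be a complement, and let $\Pi$ project onto $Z$. The brackets $[f_i,f_j]$ are constant fields in $Z$, and such fields commute with every $f_i$. Bracket generation therefore forces the $b_i$ to span $\R^n/Z$. So $\mathfrak g$ contains fields $x\mapsto J(a)x+a$ for $a\in Y$, where $J(a)\in\operatorname{span}(A_i)$ is linear in $a$. Their time-one flows, composed with translations in $Z$, give $\gamma_{a,w}$ with $L_a=I+J(a)$. We have
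\begin{equation}\label{eq:steptwo}
D_R^{-1}L_a^{-1}=D_R^{-1}-J(a)/R,\qquad L_aD_R=D_R+J(a).
\end{equation}
Thus \eqref{eq:symbol} holds when $O$ is the unit ball.

In case 2, choose coordinates for $z$ in which $A=N\oplus H$. Let $Y$ and $Z$ be the spaces of $y$ and $z$, and let $L_a=1\oplus e^{aA}$. Let $\Pi$ project the block of $N$ onto $\im N$ and vanish on the other two blocks. The three blocks of $D_R^{-1}L_a^{-1}$ are $1$, $D_R^{-1}-aN/R$ and $e^{-aH}$. So \eqref{eq:symbol} holds with $O=(-2,-1)$ if $H$ is Hurwitz, and with $O=(1,2)$ if $-H$ is Hurwitz.

\emph{The averaged drift.} Take smooth compactly supported probability densities $\kappa$ on $O$ and $\vartheta$ on $Z$. Let $\kappa_R$ and $\vartheta_S$ be their dilations by $R$ and $S\ge1$, normalized to have mass one. If $Z=\{0\}$, omit $\vartheta$. Let $\mu$ be the image of $\kappa_R(a)\vartheta_S(w)\,da\,dw$ under $(a,w)\mapsto\gamma_{a,w}$.

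The process $\tilde\xi=D_R^{-1}\bar\xi$ has drift $\Phi(\xi)=D_R^{-1}\bar f(D_R\xi)$. Write $y$ for the $Y$-component of $\xi$, and set
\[
K_R(a)=\kappa_R(a)D_R^{-1}L_a^{-1},\qquad\pi(a,\xi)=L_aD_R\xi-y\in Z .
\]
Translating $w$ and then $a$ in the integral which defines $\bar f$, we get
\[
\Phi(\xi)=\iint K_R(a-y)\,f_0(a+w)\,\vartheta_S\big(w-\pi(a-y,\xi)\big)\,dw\,da .
\]
By \eqref{eq:symbol}, $\|\partial^jK_R\|_{L^1}\le CR^{-j}$ for $j\le3$. The derivatives of $\vartheta_S$ of orders one to three have $L^1$ norm $O(1/S)$. When $a-y$ lies in the support of $K_R$, the $\xi$-derivatives of $\pi(a-y,\xi)$ up to order three are at most $C_R(1+\|\xi\|)$. Hence $\|\Phi\|\le C$ and
\[
\|D^j\Phi(\xi)\|\le CR^{-j}+C_RS^{-1}(1+\|\xi\|)^j\qquad(1\le j\le3),
\]
where $C$ depends on neither $R$ nor $S$, and $C_R$ does not depend on $S$. Fix $S\ge C_RR^3$.

By \eqref{eq:symbol}, the dispersion of $\tilde\xi$ is bounded independently of $R$. So are its initial mean and covariance, and so is its linearized mean, because $\|\Phi\|\le C$. Lemma~\ref{le:pert} applies with $\kappa_2=CR^{-2}$ and $\kappa_3=CR^{-3}$. The errors of $\tilde\xi$ thus satisfy
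\begin{equation}\label{eq:tilde}
\|\Delta\tilde m\|\le CR^{-2},\qquad\|\Delta\tilde P\|\le CR^{-3}.
\end{equation}

\emph{Return to the original coordinates.} The map $D_R$ preserves $Y$-components, so the $Y$-component of $\bar m(t_f)$ is bounded independently of $R$. We can therefore take $\gamma^f=\gamma_{a,w}$ with $a$ bounded. Then $\|L_\gamma D_R\|\le CR$ on a neighbourhood $\Omega^f$ of $\gamma^f$. Apply Lemma~\ref{le:avg} with $\Omega$ large enough and then $\varepsilon$ small enough. By \eqref{eq:back} and \eqref{eq:tilde}, the resulting admissible control satisfies
\begin{equation}\label{eq:final}
e_u(t)\le C\big(R^2R^{-4}+R^2R^{-3}\big)\le C/R
\end{equation}
at $t=t_f$. Letting $R\to\infty$ gives $\Gamma_f=0$.

In case 1, the identity, $\gamma^f$ and the support of $\mu$ all lie in a compact connected set $\{\gamma_{a,w}:\|a\|\le CR,\ \|w\|\le C'_R\}$. By \eqref{eq:steptwo}, $\|L_\gamma D_R\|\le CR$ on this set. Taking for $\Omega$ a small connected neighbourhood of it, we obtain \eqref{eq:final} for all $t$. Hence $\Gamma=0$.
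\end{proof}

\begin{prop}\label{pr:amen}
A rigid family whose symmetries are all constant absorbs drifts uniformly.
\end{prop}

\begin{proof}
The translations in $G$ form a closed abelian normal subgroup. The quotient is a connected Lie group whose Lie algebra embeds in $\mathfrak{so}(n)$, so it is the product of a compact group and a vector group. Hence $G$ is amenable. By Reiter's characterization of amenability \cite{Pat}, there are compactly supported probability measures $\mu_j$ on $G$ such that, for each $\beta\in G$, the total variation distance between $\mu_j$ and its right translate by $\beta$ tends to zero.

Let $\bar f_j$ be the corresponding averaged drifts. Since the $L_\gamma$ are orthogonal, the $\bar f_j$ are bounded in every $C_b^r$ norm, and the averaged dispersions are bounded. Moreover
\[
\beta^*\bar f_j-\bar f_j=\int\big((\gamma\beta)^*f_0-\gamma^*f_0\big)\,d\mu_j(\gamma)\longrightarrow0 .
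\]
A subsequence of $\bar f_j$ thus converges in $C^\infty_{\rm loc}$ to a $G$-invariant field. This field is a symmetry, so it is constant. Along the subsequence, $D^2\bar f_j$ and $D^3\bar f_j$ are uniformly bounded and tend to zero locally uniformly. The linearized means stay in a bounded set. Lemma~\ref{le:pert} therefore applies with $\kappa_2,\kappa_3\to0$, and the errors of \eqref{eq:avg} tend to zero uniformly in time. Transitivity provides $\gamma^f$. We conclude by Lemma~\ref{le:avg} and \eqref{eq:back}, since $\|L_{\gamma_t}\|=1$.
\end{proof}

\subsection{Characterization of the families which absorb drifts}

The lower bounds and the constructions cover complementary cases.

\begin{theo}\label{th:semi}
Under Assumption~\ref{as:main}, let $\ff$ be the semidirect family \eqref{eq:semi}.
\begin{enumerate}
\item The family absorbs drifts at the final time if and only if $A$ is similar to $N\oplus H$, where $N^2=0$ and $H$ or $-H$ is Hurwitz. Either block may be absent.
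\item If this condition fails, there are $F\in C_b^\infty$ and $v$ such that, for the data \eqref{eq:data} with $P^0=0$ and any fixed $\delta>0$, $t_f$, $m^0$, $m^f$,
\begin{equation}\label{eq:sharp}
c\,\sigma^4\le\Gamma_f\le\Gamma\le C\sigma^4\qquad\text{for all small }\sigma .
\end{equation}
Every fixed bounded admissible control achieves the order $\sigma^4$.
\item If $\tr A=0$, the following are equivalent: $\ff$ absorbs drifts uniformly; $\ff$ absorbs drifts at the final time; $A^2=0$; every symmetry of $\ff$ is affine.
\end{enumerate}
\end{theo}

\begin{proof}
The condition in 1 is sufficient by Proposition~\ref{pr:dither}. If it fails, the Jordan form of $A$ shows that Proposition~\ref{pr:mean} or Proposition~\ref{pr:shear} applies. Together with \eqref{eq:eX}, this gives the lower bound in \eqref{eq:sharp}, and hence necessity.

A bounded admissible control exists by Lemma~\ref{le:avg}, with $\mu$ the Dirac mass at the identity. Admissibility does not depend on $\sigma$. For any such control, Lemma~\ref{le:pert} applies to $(x_t-m(t))/\sigma$ with $\kappa_2=C\sigma$ and $\kappa_3=C\sigma^2$. Thus $\|\Delta m\|\le C\sigma^2$ and $\|\Delta P\|\le C\sigma^4$, which completes the proof of 2.

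If $\tr A=0$, the block $H$ must be absent, so the condition in 1 becomes $A^2=0$. In that case the first part of Proposition~\ref{pr:dither} gives uniform absorption. Finally, a symmetry commutes with all translations in $z$, so it depends on $y$ only. Commutation with $f_1$ then shows that the symmetries are exactly the fields $(a,e^{yA}w)$ with $a\in\R$ and $w\in\R^d$. They are all affine if and only if $A^2=0$.
\end{proof}

\begin{theo}\label{th:rigid}
Under Assumption~\ref{as:main}, let $\ff$ be rigid. The following are equivalent: $\ff$ absorbs drifts uniformly; $\ff$ absorbs drifts at the final time; every symmetry of $\ff$ is affine. If $V$ is a symmetry which is not affine, then \eqref{eq:sharp} holds for $f_0=\delta V$, $g=\sigma I$ and $P^0=0$, for fixed $t_f$, $m^0$, $m^f$ and any fixed small enough $\delta>0$.
\end{theo}

\begin{proof}
The symmetries of a rigid family are bounded, so they are affine exactly when they are constant. The equivalence and the lower bound follow from Propositions~\ref{pr:sym} and~\ref{pr:amen}. The upper bound is proved as in Theorem~\ref{th:semi}.
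\end{proof}

\section{Application: motion planning of wheeled vehicles}\label{se:appl}

\subsection{Chained systems}

The chained system in dimension $n\ge3$ is
\[
\dot y=u_1,\qquad\dot z_1=u_2,\qquad\dot z_{j+1}=u_1z_j\quad(1\le j\le n-2).
\]
It is a local normal form for the unicycle when $n=3$, and for the kinematic car when $n=4$ \cite{MS}. Here $A$ is a single nilpotent Jordan block of size $n-1$, so Theorem~\ref{th:semi} gives the following threshold.

\begin{coro}
The chained system absorbs drifts uniformly when $n=3$. When $n\ge4$, it does not absorb drifts even at the final time, and \eqref{eq:sharp} holds for suitable data of the form \eqref{eq:data}.
\end{coro}

The first part of Proposition~\ref{pr:dither} also covers every Carnot group of step two in exponential coordinates, that is, $\dot y=u$, $\dot z=\frac12[y,u]$. Indeed, the linear parts take values in the second layer and vanish on it, and the brackets span that layer. The Brockett integrator is the simplest example.

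\subsection{A unicycle in the wind}

Consider a unicycle with turning rate $u_1$ and speed $u_2$. It is carried by a wind of strength $\delta$ whose direction performs a Brownian motion. Let $z\in\R^2$ be the position vector in the axes of the vehicle, and let $y$ be the angle between the heading and the wind. Then
\[
dy=u_1dt+\sigma\,dW,\qquad dz=\big(u_1Az+u_2e_1+\delta e^{yA}e_1\big)dt,\qquad A=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
The drift is a symmetry, and $\E e^{\sigma W_sA}=e^{-\sigma^2s/2}I$. For a deterministic initial state, the computation leading to \eqref{eq:X} gives
\[
\|\Delta m(t)\|=\delta\int_0^t\big(1-e^{-\sigma^2s/2}\big)\,ds
\]
for every control and every noise level. So the unicycle absorbs drifts in chained form, but not in its own frame. Like statistical linearization and additive noise, the property depends on the coordinates.

\subsection{Initial covariance and control effort}\label{se:other}

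Proposition~4 of \cite{LBHJ} also requires a small initial covariance and unbounded controls. An elementary computation shows that neither requirement can be removed, even for the true error and without drift. Take the unicycle in Cartesian coordinates $(p,\theta)\in\mathbb C\times\R$,
\[
dp=u_1e^{i\theta}dt,\qquad d\theta=u_2\,dt+\sigma\,dW,\qquad\sigma>0 .
\]
Its fields are not all affine, but it satisfies Assumption~2 of \cite{LBHJ}. Let $p_0$ be deterministic, at distance $D>0$ from the target position, and let $\theta_0$ be Gaussian with variance $s_0$.

\begin{prop}
If an admissible control for this system satisfies $\sup_te_u(t)\le\varepsilon$, then $2\sqrt\varepsilon\ge D(1-e^{-s_0/2})$. If $s_0=0$ and $\varepsilon>0$ is small enough, then
\[
\|u\|_{L^2}^2\ge\frac{D^3\sigma^2}{64\sqrt\varepsilon}.
\]
\end{prop}

\begin{proof}
Let $\omega(t)=1-e^{-(s_0+\sigma^2t)/2}$. Since $\theta_t$ is Gaussian, $m_p(t)-\bm m_p(t)=\int_0^t\omega\,\dot m_p\,ds$. This quantity has modulus at most $\sqrt\varepsilon$, and $\omega$ is increasing. Integration by parts gives
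\[
|m_p(t_f)-m_p(\tau)|\le2\sqrt\varepsilon/\omega(\tau)\qquad\text{whenever }\omega(\tau)>0 .
\]
Taking $\tau=0$ proves the first claim. For $s_0=0$, take $\tau=16\sqrt\varepsilon/(D\sigma^2)$. If $\tau\le\min(t_f,2/\sigma^2)$, then $\omega(\tau)\ge\sigma^2\tau/4$, and the bound above is at most $D/2$. Hence $\int_0^\tau|u_1|\ge D/2$, and $\|u\|_{L^2}^2\ge D^2/(4\tau)$.
\end{proof}

\section{Conclusion and perspectives}

Controllability with arbitrarily small linearization error does not extend from control-linear to control-affine systems under bracket generation alone. For semidirect families we characterized when it survives all drifts in $C_b^\infty$ at the final time. For rigid families, and for semidirect families with $\tr A=0$, the characterization holds uniformly in time and requires all symmetries to be affine. When these conditions fail, the best achievable error in our examples has the exact order $\sigma^4$.

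Three questions remain open. First, when the block $H$ is present we prove accuracy only at the final time, and we do not know whether it can be made uniform. Second, our accurate controls are large and fast, and we have not estimated the least effort that they require. Third, it would be useful to have a criterion for all affine families, and to know whether the correlation between the noises on $y$ and $z$ is needed in Proposition~\ref{pr:shear}.

\end{document}
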